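\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uf}{\underline{f}}
\newenvironment{result}[1]{\par\bigskip\textbf{#1:}\ \itshape}{\par\medskip}
\newenvironment{pf}{\par\textit{Proof:}\ }{\begin{flushright}$\square$\end{flushright}}
\newenvironment{rmk}[1]{\par\textbf{#1:}\ }{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\title{Minimax Rates for Testing $\rho$-Concavity Via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-concavity excludes polynomial tails, so economic theory and shape constrained estimation both make use of the weaker condition of $\rho$-concavity with $\rho<0$. We determine how small a violation of this condition can be detected from $N$ observations in a fixed dimension $d$, when violations are measured by the Wasserstein distance $W_p$ with $1\le p\le2$.

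For every $\rho>-1/d$, if the only assumption on the population is a known bound on its moment of order $q>p$, the minimax separation radius is $N^{-\tau+o(1)}$, where
\[
\tau=\min\left\{\frac12,\ \frac{3}{d+4},\ \frac2d,\ \frac1p-\frac1q\right\}.
\]
The null density may have heavy tails and an unknown support, and the alternative need not have a density. If the population lies in a cube and the null densities have a known upper bound, the last term disappears, and the rate holds up to powers of $\log N$ for every real $\rho$. The tests establish what is statistically possible; we do not provide an efficient algorithm.
\end{abstract}

\section{Introduction}

Since Grenander (1956), shape constraints have been used in place of smoothness assumptions in density estimation. In several dimensions the most studied constraint is log-concavity (Cule, Samworth, and Stewart, 2010). It forces the tails to decay at least exponentially, which is implausible for incomes, valuations and asset returns. The usual relaxation is $\rho$-concavity. A density $f$ on $\R^d$ is $\rho$-concave for $\rho<0$ if $f^\rho$ is convex, with $0^\rho=\infty$. The case $\rho=0$ is log-concavity, and for $\rho>0$ we require that $f^\rho$ be concave on a convex support. The condition weakens as $\rho$ decreases. Borell (1975) developed its geometry in the range $\rho\ge-1/d$, and Koenker and Mizera (2010) and Seregin and Wellner (2010) study estimation.

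In economics these conditions are hypotheses of theorems, and negative values of $\rho$ often suffice. Caplin and Nalebuff (1991) obtain the existence of price equilibria with $\rho=-1/(d+1)$. On the line, $\rho>-1/2$ implies the regularity condition of Myerson (1981); see Ewerhart (2013). With such applications in mind, Cumings-Menon (2017) proposed to test a shape constraint by the cost of transporting a kernel density estimate to the constraint set, and argued that the test is consistent against fixed alternatives. The application in that paper ends in a failure to reject. To interpret this outcome, one needs to know how far from the constraint a population can be and still escape detection.

Transport cost is a natural way to pose this question. In total variation it has no useful answer without smoothness assumptions, because a rapidly oscillating density can be far from the constraint and yet be indistinguishable from a uniform density. Let $\Pc$ be a set of distributions and let $\Sc\subset\Pc$ be a null hypothesis. Define $r_N(\Sc,\Pc)$ as the infimum of the $r$ for which some randomized test, based on $N$ i.i.d. observations from $\mu$, distinguishes
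\[
H_0:\ \mu\in\Sc\qquad\text{from}\qquad H_1:\ \mu\in\Pc,\ \ \inf_{f\in\Sc}W_p(\mu,f)\ge r,
\]
with worst-case type I and type II errors that sum to at most $1/3$. Throughout, $d$ is fixed, $1\le p\le2$, and
\begin{equation}\label{kappa}
\kappa:=\max\left\{2,\ \frac{d+4}{3},\ \frac d2\right\}.
\end{equation}

Our main result, Theorem 11, takes $\Pc$ to be all distributions with $\int\|x\|^qd\mu\le1$, where $q>p$, and $\Sc$ to be its $\rho$-concave members, where $\rho>-1/d$. It states that
\[
r_N(\Sc,\Pc)=N^{-\min\{1/\kappa,\ 1/p-1/q\}+o(1)}.
\]
When $1/p-1/q>1/\kappa$, the upper and lower bounds differ only by powers of $\log N$. Theorem 9 treats distributions on a cube, with a known upper bound on the null densities. There the radius is $N^{-1/\kappa}$, up to powers of $\log N$, for every real $\rho$.

Three features of this answer are worth noting. First, the exponent does not depend on $\rho$. Replacing log-concavity by a constraint that allows heavy tails therefore costs nothing in the exponent, and the tails enter only through the number of moments. Second, there are changes of regime at $d=2$ and $d=8$. On the cube, for $3\le d\le7$, testing the constraint is polynomially harder than testing whether the density is uniform. In every other dimension the two problems have the same exponent. Third, the upper bounds hold for every subset of these null hypotheses, so they also cover any stronger shape constraint.

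Tests of log-concavity and related constraints were proposed by Cule, Samworth, and Stewart (2010), Carroll, Delaigle, and Hall (2011), and Chen and Samworth (2013). Dunn et al. (2021) and Gangrade, Rinaldo, and Ramdas (2023) give tests of log-concavity that are valid in finite samples. These papers do not determine minimax separation radii. For univariate discrete distributions in total variation, Acharya, Daskalakis, and Kamath (2015) test log-concavity by learning the null in $\chi^2$ distance and then running a tolerant identity test. We follow this plan at each of a sequence of bandwidths. Our lower bound of order $N^{-3/(d+4)}$ uses moment matching, which was applied to convex cones by Juditsky and Nemirovski (2002) and Blanchard, Carpentier, and Gutzeit (2018), and to discrete log-concavity by Cheng, Kane, and Zheng (2023).

In the transport literature, the exponent $2/d$ arises in testing a single distribution in $W_1$ (Do Ba et al., 2011). The exponent $3/(d+4)$ arises in estimating densities with two derivatives that are bounded below on a cube (Niles-Weed and Berthet, 2022). Matsuda and Wong (2026) study Wasserstein projections onto shape constraints on the line. The main work in this paper is the upper bound, where none of these simplifications is available. A null density may vanish or jump along an unknown convex surface, and for $\rho<0$ and $d\ge2$ we cannot rely on Gaussian smoothing to preserve the constraint.

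The next section proves two transport inequalities. The third section constructs an estimator on a cube that either rejects or is accurate, whether or not the constraint holds. The fourth section proves the lower bounds and settles the bounded problem. The fifth section removes the bounds on the support and on the density. A covering argument for log-concave functions is given in the appendix.

We use the following notation. Let $L:=\log N$ and $\Omega:=[-1,1]^d$. Statements are for all sufficiently large $N$. The constants $c$ and $C$ depend only on fixed parameters such as $d,\rho,p,q$, and never on the distributions involved. We write $a\lesssim b$ if $a\le L^Cb$, so this symbol hides powers of $\log N$. A quantity is \textit{negligible} if it is $O(N^{-A})$ for every $A$. The open ball is $B(x,r)$, with $B_r:=B(0,r)$, and $|A|$ is the volume of $A$. We identify a density with its measure, write $\mu^S$ for $\mu$ conditioned on $S$, and let $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$ for nonnegative functions. Some procedures use two samples of size $N$, which does not affect any rate.

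\section{Optimal Transport}

The quantity $W_p(\mu,\nu)^p$ is the minimum of $E\|X-Y\|^p$ over couplings of $X\sim\mu$ and $Y\sim\nu$. We have $W_1\le W_p\le W_2$, and $W_1(\mu,\nu)$ is the supremum of $\int\psi\,d(\mu-\nu)$ over $1$-Lipschitz $\psi$. For $p=2$, an optimal coupling is concentrated on the graph of the subdifferential of a closed convex function (Villani, 2003).

In this section and the next, $\rho<0$ and $\beta:=-1/\rho$. Fix $M\ge3$. Let $\F$ be the set of $\rho$-concave probability densities that vanish outside $\Omega$, are at most $M$, and are at least $1/M$ on $B_{1/M}$. We take them to vanish on the boundary of their support, so they and their suprema are lower semicontinuous. For $f\in\F$ let $\uf:=\min(f,1/M)$. Since the upper level sets of $f$ are convex,
\begin{equation}\label{star}
\uf((1-u)x+uz)\ge\uf(x)\quad\text{for }u\in[0,1],\ z\in B_{1/M},\qquad\text{and}\qquad\uf\le f\le M^2\uf.
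\end{equation}

Let $\eps:=N^{-1/\kappa}$, and let $\D$ be the set of bandwidths $\eps,2\eps,4\eps,\dots$ that are at most $L^{-3}$. For $\delta\in\D$ we always write $h:=\eps/\delta$. Since $\delta^{2-d/2}\le\max(1,\eps^{2-d/2})\le N\eps^2$,
\begin{equation}\label{budget}
Nh^2\ge\delta^{-d/2}\ge1.
\end{equation}

Let $Z$ be a standard Gaussian vector conditioned on $\|Z\|<L$, let $k_\delta$ be the density of $\delta Z$, and let $f_\delta:=f*k_\delta$. The conditioning has a negligible effect in total variation. Given $f\in\F$, a distribution $\mu$ on $\Omega$, and a Borel set $A\subset\Omega$, define
\begin{equation}\label{defs}
\nu(y):=\int_Ak_\delta(y-x)\,d\mu(x),\qquad w(y):=\sup_{B(y,2\delta L^3)}f,\qquad D:=\int\frac{(\nu-f_\delta)^2}{w},
\end{equation}
with $0/0=0$, and let $\Theta_\delta(\mu,f,A):=\mu(A^c)+D$.

The first lemma bounds $W_2$ by these discrepancies. Its proof shrinks space toward the origin while smoothing, so that mass is never smoothed into a region where $f$ is much smaller. This device is borrowed from Bogovskii's (1979) solution of the divergence equation on star-shaped domains.

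\begin{result}{Lemma 1}
Let $f\in\F$ and let $\mu$ be any distribution on $\Omega$. Suppose that for each $\delta\in\D$ there is a set $A_\delta$ with $\Theta_\delta(\mu,f,A_\delta)\lesssim h^2$. Then $W_2(\mu,f)\lesssim\eps$.
\end{result}

\begin{pf}
Let $W:=W_2(\mu,f)$. We first construct a test function, using Minty's (1962) parametrization of a monotone graph. An optimal coupling of $x\sim f$ and $y\sim\mu$ satisfies $y\in\partial\psi(x)$ for a closed convex $\psi$. Put
\[
G(z):=\min_{x}\left\{\psi(x)+\|2z-x\|^2/2\right\}-\|z\|^2,
\]
and let $\pi(2z)$ be the minimizer. Then $\nabla G(z)=2z-2\pi(2z)$. By monotonicity of $\partial\psi$, the map $v\mapsto v-2\pi(v)$ is $1$-Lipschitz, so $\nabla G$ is $2$-Lipschitz. For a coupled pair, $\pi(x+y)=x$, so $\nabla G((x+y)/2)=y-x$. Hence $G(y)-G(x)\ge\|y-x\|^2/2$, and $\|\nabla G\|\le2\|y-x\|$ at both $x$ and $y$. Integrating gives
\begin{equation}\label{G}
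\int G\,d(\mu-f)\ge W^2/2,\qquad\int\|\nabla G\|^2d(\mu+f)\le8W^2.
\end{equation}
Subtract a constant so that $G$ has mean zero on $B_{1/M}$. Since $\|\nabla G\|\le2\sqrt d$ at some point of $\Omega$, $G$ is bounded by a constant on each fixed ball.

Let $\sigma:=L^{-4}$ and $c_\delta:=\sigma/(\sigma+\delta)$. For $\delta\le2L^{-3}$ we have $c_\delta\ge1/(3L)$ and $1-c_\delta\le\delta L^4$. With $Z'$ an independent copy of $Z$, define
\[
U_\delta(y):=G(c_\delta y)-E\,G\big(c_{2\delta}(y+\sqrt3\delta Z')\big),
\]
except that $U_\delta(y):=G(c_\delta y)$ for the largest $\delta\in\D$. The laws of $Z+\sqrt3Z'$ and $2Z$ differ negligibly. So, up to a negligible error, for $x\in\Omega$,
\begin{equation}\label{tele}
G(x)=\big[G(x)-E\,G(c_\eps(x+\eps Z))\big]+\sum_{\delta\in\D}E\,U_\delta(x+\delta Z).
\end{equation}

Because $\nabla G$ is Lipschitz, the bracket is $\lesssim\eps(\|\nabla G(x)\|+\eps)$ in absolute value, and $|U_\delta(x+\delta Z)|\lesssim\delta(\|\nabla G(x)\|+\delta)$. For the largest bandwidth the second bound holds because $\delta\gtrsim1$. Integrate \eqref{tele} against $\mu-f$. By \eqref{G}, the bracket contributes $\lesssim\eps W+\eps^2$. In the term with index $\delta$, the restriction of $\mu$ to $A_\delta^c$ contributes $\lesssim\delta(hW+\delta h^2)=\eps W+\eps^2$. The rest of this term is
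\[
\int U_\delta\,(\nu-f_\delta)\le D^{1/2}\left(\int U_\delta^2\,w\right)^{1/2}.
\]

We claim that $\int U_\delta^2w\lesssim\delta^2W^2$. Note that $w(y)>0$ implies $\|y\|\le\sqrt d+2$. For the largest bandwidth, $c_\delta\le2/L$, so $c_\delta y\in B_{1/M}$. The claim then follows from the Poincar\'e inequality on this ball, where $f\ge1/M$.

For the other bandwidths, join the two arguments of $G$ by the segment
\[
y_t:=c(t)y+t\,c_{2\delta}\sqrt3\delta Z',\qquad c(t):=(1-t)c_\delta+t\,c_{2\delta},\qquad 0\le t\le1.
\]
Its length is $\lesssim\delta$. If $\|x-y\|<2\delta L^3$, then $y_t=c(t)x+(1-c(t))z$ with
\[
\|z\|\le\frac{c_\delta}{1-c_\delta}(2\delta L^3+2\delta L)\le\frac4L<\frac1M.
\]
By \eqref{star}, $w(y)\le M^2f(y_t)$. Therefore
\[
\int U_\delta^2w\lesssim\delta^2E\int_0^1\!\!\int\|\nabla G(y_t)\|^2f(y_t)\,dy\,dt\lesssim\delta^2W^2,
\]
where we changed variables from $y$ to $y_t$ and used $c(t)\gtrsim1$. This proves the claim. Summing over the $O(L)$ bandwidths gives $W^2\lesssim\eps W+\eps^2$.
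\end{pf}

The second lemma bounds the cost of reweighting a density, and it will be used to join the pieces of an unbounded domain. It is a dual form of a weighted Poincar\'e inequality of the kind studied by Bobkov and Ledoux (2009). The linear path in its proof is that of Peyre (2018).

\begin{result}{Lemma 2}
Let $-1/d\le\rho<0$, and let $X,X'$ be independent with a $\rho$-concave density $g$ that has a finite moment of order $p$. If $\xi\ge-1$ is bounded and $\int\xi g=0$, then
\[
W_p((1+\xi)g,\,g)^p\le C\,E\big[\,|\xi(X)|^p\|X-X'\|^p\big].
\]
\end{result}

\begin{pf}
Let $X_t:=tX+(1-t)X'$. If $y=tx+(1-t)x'$, convexity of $g^\rho$ gives $g(x)\le(2t)^\beta g(y)$ or $g(x')\le(2-2t)^\beta g(y)$. Integrating over $x'$, the first case contributes at most $2^\beta t^{\beta-d}g(y)$ to the density of $X_t$ at $y$. The second case is symmetric. Since $\beta\ge d$, the density of $X_t$ is at most $2^{\beta+1}g$.

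Let $J$ be the density of the vector measure $A\mapsto\int_0^1E[\xi(X)(X-X')1_A(X_t)]dt$. For smooth compactly supported $\psi$,
\[
\int\nabla\psi\cdot J=E\big[\xi(X)(\psi(X)-\psi(X'))\big]=\int\psi\,\xi g.
\]
Thus $g_s:=(1+s\xi)g$ solves $\partial_sg_s+\operatorname{div}J=0$. The density bound and the conditional Jensen inequality give $\int\|J\|^pg^{1-p}\le CE[|\xi(X)|^p\|X-X'\|^p]$. A solution of this continuity equation satisfies
\[
W_p(g_0,g_1)\le\int_0^1\left(\int\|J\|^pg_s^{1-p}\right)^{1/p}ds,
\]
by Theorem 8.3.1 of Ambrosio, Gigli, and Savar\'e (2008) when $p>1$, and by duality when $p=1$. The result follows from $g_s\ge(1-s)g$.
\end{pf}

\section{Shape-Constrained Density Estimation}

This section constructs an estimator for which the hypothesis of Lemma 1 can be checked on a second sample. The first requirement is to estimate $f_\delta$ to Hellinger accuracy $h$ at every bandwidth.

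\begin{result}{Lemma 3}
For each $\delta\in\D$, the set $\{f_\delta:f\in\F\}$ contains a Hellinger net of radius $\lesssim h$ whose cardinality has logarithm $\lesssim Nh^2$.
\end{result}

\begin{pf}
We write $f$ as a short sum of log-concave functions, using the approximation of powers by exponential sums (Beylkin and Monz\'on, 2010). For $y>0$ and $\Delta:=L^{-2}$, Poisson summation gives
\[
\Delta\sum_{k\in\mathbb Z}\exp\big(\beta k\Delta-ye^{k\Delta}\big)=\sum_{j\in\mathbb Z}\Gamma(\beta-2\pi ij/\Delta)\,y^{-\beta+2\pi ij/\Delta}.
\]
The gamma function decays exponentially on vertical lines, so the right side is $\Gamma(\beta)y^{-\beta}$ with a negligible relative error. For $y\ge M^\rho$, the terms on the left with $|k\Delta|>L^2$ have a negligible sum.

Take $y=f(x)^\rho$, which is convex in $x$. Up to a negligible uniform error, $f$ is then a sum of at most $3L^4$ log-concave functions, each bounded by $2M$ and vanishing outside $\Omega$. Apply Lemma 12 of the appendix to each term, and use $H^2(\sum_kv_k,\sum_kv_k')\le\sum_kH^2(v_k,v_k')$.
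\end{pf}

We use two standard statistical results. The first is estimation by pairwise tests (Birg\'e, 2006). Given $J$ densities and $N$ observations from a density within Hellinger distance $a$ of one of them, there is an estimator whose Hellinger error is at most $C(a+\sqrt{(\log J+L)/N})$ with probability at least $1-1/N$.

Adding independent copies of $\delta Z$ to a sample from $f$ gives a sample from $f_\delta$. By Lemma 3 and \eqref{budget}, there are estimators $\tilde f^{(\delta)}$ and a constant $C_0$ such that, when $\mu=f\in\F$, we have $H(f_\delta,\tilde f^{(\delta)})\le L^{C_0}h$ for all $\delta\in\D$ with probability $1-o(1)$. Let $\hat f$ be any member of $\F$ that satisfies these same inequalities, and reject if there is none. Then, with probability $1-o(1)$,
\begin{equation}\label{pilot}
H(f_\delta,\hat f_\delta)\lesssim h\quad\text{for all }\delta\in\D.
\end{equation}

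The second result is the relative Vapnik--Chervonenkis inequality (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). For a class of sets of VC dimension $V$, with probability at least $1-1/N$, the empirical measure $\hat\mu$ satisfies $|\sqrt{\hat\mu(A)}-\sqrt{\mu(A)}|\le C\sqrt{VL/N}$ for all $A$ in the class. Let $\mathcal V$ consist of all ellipsoids and all intersections of at most $4dL$ half-spaces. Its VC dimension is $O(L\log L)$. Call a distribution $g$ \textit{compatible} with the sample if
\[
\big|\sqrt{g(A)}-\sqrt{\hat\mu(A)}\big|\le L^2/\sqrt N\quad\text{for all }A\in\mathcal V.
\]
The population is compatible with probability $1-o(1)$. If $f$ and $g$ are compatible and $A\in\mathcal V$, then
\begin{equation}\label{compat}
\big|\sqrt{f(A)}-\sqrt{g(A)}\big|\le\frac{2L^2}{\sqrt N},\qquad\text{so}\qquad\frac{g(A)}{f(A)}=1+o(1)\ \text{ if }f(A)\ge\frac{cL^5}{N}.
\end{equation}
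The next lemma converts such information about averages into pointwise bounds.

\begin{result}{Lemma 4}
Let $g$ be a $\rho$-concave function, and suppose every ball of radius $1/8$ in $B_1$ contains a point at which $g\ge a>0$. Then $g\ge a$ on $B_{1/2}$. If, in addition, $u\in(0,1)$ and the ball $(1-u)x+uB_{1/2}$ contains a point at which $g\le b$, then $(1-u)g(x)^\rho\ge b^\rho-ua^\rho$.
\end{result}

\begin{pf}
If the convex set $\{g\ge a\}$ missed a point of $B_{1/2}$, it would lie in $\{y:e\cdot y<1/2\}$ for a unit vector $e$, and so it would miss $B(3e/4,1/8)$. The second statement is convexity of $g^\rho$.
\end{pf}

Hellinger accuracy does not control the quantity $D$ in \eqref{defs}, because $f$ may be much larger than $\hat f$ on a set of small mass. We therefore locate this set and discard it. Let $\bar f$ be the pointwise supremum of the compatible members of $\F$, or zero if there are none. Define
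\[
\hat f^{+}(x):=\sup_{B(x,\delta L^3)}\hat f,\qquad A_\delta:=\big\{x\in\Omega:\ \bar f(x)\le L\hat f^+(x)\ \text{ and }\ \hat f^+(x)\ge h^2\big\}.
\]

\begin{result}{Lemma 5}
If $f\in\F$ is compatible and \eqref{pilot} holds, then $\Theta_\delta(f,\hat f,A_\delta)\lesssim h^2$ for every $\delta\in\D$.
\end{result}

\begin{pf}
\textit{Step 1: Nearby regular points.} The points with $\uf(x)<1/N$ have mass $O(1/N)$, and by \eqref{budget} they can be ignored. For any other $x$, let $u:=M\delta L$ and $x_i:=(1-u)^ix$. If $y\in B(x_{i+1},\delta L)$, then $y\in(1-u)x_i+uB_{1/M}$ and $x_{i+2}\in(1-u)y+uB_{1/M}$. So \eqref{star} gives
\[
\uf(x_i)\le\uf(y)\le\uf(x_{i+2}).
\]
The sequence $\uf(x_i)$ is nondecreasing and lies in $[1/N,1]$. Hence $\uf(x_{i+2})\le e\uf(x_i)$ for some $i$ with $i+1\le3L$. Put $x':=x_{i+1}$. Then $\uf$ varies by a factor of at most $e$ on $B(x',\delta L)$. Also, $\|x'-x\|=O(\delta L^2)$, so this ball is contained in $B(x,\delta L^3)$.

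\textit{Step 2: Covering the regular points by caps.} Let $K_j:=\{\uf>e^{-j}\}$, a convex set. For some integer $j\in[0,L]$, we have $B(x',\delta L)\subset K_{j+2}\setminus K_j$. By Dudley (1974), a nonempty convex subset of $\Omega$ is contained in an intersection of $O(\delta^{-(d-1)/2})$ closed half-spaces that lies within distance $\delta$ of it. Choose such half-spaces for $K_j$. Call the intersection of $K_{j+2}$ with the complement of one of them a \textit{cap}. If $K_j$ is empty, take $K_{j+2}$ as the only cap.

In total there are $\lesssim\delta^{-(d-1)/2}$ caps. They are convex, and each $x'$ lies in one of them. On a cap $P$ with index $j$ we have $a\le f\le e^2M^2a$, where $a:=e^{-j-2}$. Call $P$ \textit{light} if $a|P|<L^5/N$. By \eqref{budget}, the union $E_1$ of the light caps has $f(E_1)\lesssim h^2$.

Suppose that $P$ is not light, and that $g\in\F$ is compatible. By John's theorem, there are affine coordinates in which $B_1\subset P\subset\overline{B_d}$. By \eqref{compat}, each ball in $P$ whose radius in these coordinates exceeds a fixed constant contains a point with $g\ge a/2$ and a point with $g\le2e^2M^2a$. Lemma 4, applied with weight $(4e^2M^2)^\rho/2$, gives $g\le Ca$ on $P$. Thus $\bar f\le Cf$ on every cap that is not light.

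\textit{Step 3: The mass of $A_\delta^c$.} Let $E_2:=\{f_\delta>4\hat f_\delta\}\cap\{f\le eM^2f_\delta\}$. Then $f(E_2)\le4eM^2H^2(f_\delta,\hat f_\delta)\lesssim h^2$. By Step 1, $f(x')\le eM^2f_\delta(x')$. So if $x'\notin E_1\cup E_2$, then
\[
\bar f(x)\le M^2\bar f(x')\le Cf(x')\le C'\hat f_\delta(x')\le C'\hat f^+(x),
\]
where the first inequality is \eqref{star} applied to each compatible density. Again by \eqref{star}, the $f$-mass of the points with $x'\in E_1\cup E_2$ is at most
\[
\sum_{i\le3L}M^2(1-u)^{-id}f(E_1\cup E_2)\lesssim h^2,
\]
since $3Lu=o(1)$. Finally, where the first condition defining $A_\delta$ holds and the second fails, $f\le\bar f\le Lh^2$. Therefore $f(A_\delta^c)\lesssim h^2$.

\textit{Step 4: The weighted distance.} Form $\nu$, $w$ and $D$ as in \eqref{defs}, with population $f$ and reference density $\hat f$. On $A_\delta$ we have $f\le L\hat f^+$, so $\nu\le Lw$. Also $\hat f_\delta\le w$. Hence
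\[
D\le4L\,H^2(\nu,\hat f_\delta)\le8L\big(f(A_\delta^c)+H^2(f_\delta,\hat f_\delta)\big)\lesssim h^2.
\]
\end{pf}

\begin{result}{Theorem 6}
There is a procedure that uses $2N$ observations from a distribution $\mu$ on $\Omega$ and either rejects or returns some $\hat f\in\F$. With probability $1-o(1)$, uniformly in $\mu$, both of the following hold:

(1) If $\mu\in\F$, the procedure does not reject.

(2) If the procedure does not reject, then $W_2(\mu,\hat f)\lesssim N^{-1/\kappa}$.
\end{result}

\begin{pf}
Construct $\hat f$ and the sets $A_\delta$ from the first $N$ observations, and condition on them. Fix $\delta$, and let $\nu,w,D,\Theta$ refer to $(\mu,\hat f,A_\delta)$. Define the element
\[
V(x):=\big(1_{A_\delta}(x)k_\delta(\cdot-x)-\hat f_\delta\big)/\sqrt w
\]
of the Hilbert space of square integrable functions on $\{w>0\}$. From the remaining observations $X_1,\dots,X_N$, compute
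\[
T_\delta:=\frac1{N(N-1)}\sum_{i\ne j}\langle V(X_i),V(X_j)\rangle+\frac1N\sum_i1\{X_i\notin A_\delta\}.
\]
Its mean is $\Theta$. Let $\Sigma$ be the covariance operator of $V(X_1)$, and let $\|\Sigma\|$ be its Hilbert--Schmidt norm. The variance of the first term of $T_\delta$ is at most $4D\|\Sigma\|/N+2\|\Sigma\|^2/(N(N-1))$.

The operator $\Sigma$ is dominated by the integral operator with kernel
\[
\frac{1}{\sqrt{w(y)w(y')}}\int_{A_\delta}k_\delta(y-x)k_\delta(y'-x)\,d\mu(x).
\]
The integral vanishes unless $\|y-y'\|<2\delta L$, and it is at most $C\delta^{-d}\sqrt{\nu(y)\nu(y')}$. By the definition of $A_\delta$, we have $w\ge h^2$ wherever $\nu>0$. Using also $\hat f_\delta\le w$,
\[
\|\Sigma\|^2\le C\delta^{-2d}\iint_{\|y-y'\|<2\delta L}\frac{\nu(y)\nu(y')}{w(y)w(y')}\lesssim\delta^{-d}\int\frac{\nu^2}{w^2}\lesssim\delta^{-d}\left(1+\frac D{h^2}\right).
\]
By \eqref{budget}, $\|\Sigma\|/N\lesssim h(h^2+D)^{1/2}$. The second term of $T_\delta$ has variance at most $\Theta/N\le\Theta h^2$. So, for every $\mu$,
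\[
\operatorname{Var}(T_\delta)\lesssim h\,(h^2+\Theta)^{3/2}.
\]

Reject if $T_\delta>L^{C_1}h^2$ for some $\delta$. For $C_1$ large enough, Chebyshev's inequality gives two conclusions, each with probability at least $1-L^{-2}$. The threshold is not crossed if $\Theta\le L^{C_1}h^2/2$, and it is crossed if $\Theta\ge2L^{C_1}h^2$. There are $O(L)$ bandwidths. Statement (1) now follows from Lemma 5, after increasing $C_1$ if necessary, and statement (2) follows from Lemma 1.
\end{pf}

We will apply this result on many cells at once, for which the following form is convenient.

\begin{result}{Corollary 7}
For $1\le m\le N$, one can construct from $m$ observations of any distribution $\mu$ on $\Omega$ a possibly empty set $\Cc$ of distributions on $\Omega$ with the following properties. Except with negligible probability, $\mu\in\Cc$ if $\mu\in\F$, and $W_2(\mu,g)\lesssim m^{-1/\kappa}$ for every $g\in\Cc$.
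\end{result}

\begin{pf}
If $m\le L^3$, let $\Cc$ contain all distributions on $\Omega$. Otherwise, run the procedure of Theorem 6 on $\lceil L^2\rceil$ disjoint batches of equal size, and let $r\lesssim m^{-1/\kappa}$ be its error bound. Let $\Cc$ consist of the distributions that are within $r$ of the returned estimate in more than half of all runs. By Hoeffding's inequality, statements (1) and (2) hold in more than half of the runs, except with negligible probability. Both properties follow, since two majorities have a run in common.
\end{pf}

\section{Testing on a Bounded Domain}

For the lower bounds, we need to know that a small region of convexity keeps a density away from every $\rho$-concave density.

\begin{result}{Lemma 8}
Let $\rho\in\R$. There is $c>0$ with the following property. Suppose $v$ is twice continuously differentiable on $B_1$, with $|v-1|\le\omega\le c$ and $\partial_e^2v\ge s>0$ for a fixed unit vector $e$, where $\omega^2\le cs$. Then, for every integrable $\rho$-concave function $g$, there is a $1$-Lipschitz $\psi$ vanishing outside $B_1$ with $\int\psi(v-g)\ge cs$.
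\end{result}

\begin{pf}
We may assume $\rho<0$. Let $\eta$ be the supremum of $\int\psi(v-g)$ over such $\psi$. A second difference shows that $s\le4\omega$, so we may also assume $\eta\le\omega$. Taking $\pm\psi$ to be a tent function, each ball of radius $1/8$ in $B_1$ contains a point with $g\ge1-C\omega$ and a point with $g\le1+C\omega$. Lemma 4 with $u=1/2$ gives $|g-1|\le C'\omega$ on $B_{1/2}$. On this ball, the convex function $g^\rho$ equals $1+\rho(g-1)+O(\omega^2)$.

Let $\chi$ be a fixed smooth probability density supported in $B_{1/2}$. Convexity gives $\int g^\rho\,\partial_e^2\chi\ge0$, so $\int g\,\partial_e^2\chi\le C\omega^2$. Since $\int v\,\partial_e^2\chi\ge s$, we obtain $s\le C\eta+C\omega^2$.
\end{pf}

\begin{result}{Theorem 9}
Let $\rho\in\R$, $M_0\ge1$ and $1\le p\le2$. Let $\Pc$ be the set of all distributions on $\Omega$, and let $\Sc$ be the set of $\rho$-concave densities on $\Omega$ that are bounded by $M_0$. Then, for all large $N$,
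\[
(\log N)^{-C}N^{-1/\kappa}\le r_N(\Sc,\Pc)\le(\log N)^{C}N^{-1/\kappa}.
\]
The upper bound also holds for every nonempty subset of $\Sc$, and it is attained with error probabilities that tend to zero.
\end{result}

\begin{pf}
\textit{Upper bound.} For $f\in\Sc$, the convex set $\{f>2^{-d-1}\}\subset\Omega$ has mass at least $1/2$. Its volume is therefore at least $1/(2M_0)$, so it contains a ball of radius $c$. Hence there are a constant $M$ and a fixed finite set of points $x_0\in\Omega$ such that each $f\in\Sc$ is carried into $\F$ by one of the maps $x\mapsto(x-x_0)/2$. Here $\F$ is defined with exponent $\min(\rho,-1)$.

Apply Corollary 7 to the image of the sample under each map. Accept if, for one of the maps, $\Cc$ contains the image of a null density. Except with negligible probability, a null density is accepted, and acceptance implies that $\mu$ is within $W_2$ distance $\lesssim N^{-1/\kappa}$ of a null density.

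\textit{Lower bound.} We construct alternatives that are far, in $W_1$, from all $\rho$-concave densities on $\R^d$. Let $b\ne0$ be smooth with compact support in $(-1/2,1/2)^d$ and $\int b=0$. Scale it so that the maximum over $x$ of the largest eigenvalue of $\nabla^2b(x)$ is one. Divide $\Omega$ into cubes of side $\delta$ with centers $x_i$, where $\delta$ is now a free parameter. Consider the densities $f_\theta:=2^{-d}v_\theta$ on $\Omega$, with
\[
v_\theta(x):=v_0(x)+a\sum_i\theta_i\,b\big((x-x_i)/\delta\big).
\]
Suppose Lemma 8 applies on a ball of radius $r$, after the ball is rescaled to $B_1$ and $v_\theta$ is divided by its value at the center. Then this ball contributes at least $csr^{d+1}$ to the dual formula for $W_1$. Contributions of disjoint balls add, because the sum of the test functions is still $1$-Lipschitz.

First take $v_0=1$, with independent uniform signs $\theta_i$. Neither $b$ nor $-b$ is concave. So, if $a$ is below a small constant, each cube contains a ball of radius $c\delta$ on which Lemma 8 applies with $s\ge ca$ and $\omega\le Ca$. Thus every $f_\theta$ is at distance at least $ca\delta$ from the constraint. By the usual second moment calculation (Ingster and Suslina, 2003), one plus the $\chi^2$ divergence of the mixture of the $f_\theta^{\otimes N}$ from the uniform law is
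\[
E\left(1+2^{-d}a^2\delta^d\Big(\int b^2\Big)\sum_i\theta_i\theta_i'\right)^N\le\exp(CN^2a^4\delta^d),
\]
where $\theta'$ is an independent copy of $\theta$. This is close to one for $\delta=2$ and $a=cN^{-1/2}$, and also for $\delta\asymp N^{-2/d}$ and $a=c$. Hence $r_N\ge c\max(N^{-1/2},N^{-2/d})$.

Next take $\gamma:=L^{-2}$, $\lambda:=L^{-3}$, $\delta\asymp N^{-1/(d+4)}$, and
\[
v_0(x):=1+\lambda\big(d/6-\|x\|^2/2\big),\qquad a:=\lambda\delta^2.
\]
If all $\theta_i\in[0,1-\gamma]$, then $\nabla^2v_\theta\preceq-\lambda\gamma I$, while $\|\nabla v_\theta\|^2=O(\lambda^2)=o(\lambda\gamma)$. Therefore $v_\theta\nabla^2v_\theta\preceq(1-\rho)\nabla v_\theta\nabla v_\theta^T$, and $f_\theta\in\Sc$. If instead $\theta_i=1+\gamma$, then cube $i$ contains a ball of radius $r=c\gamma\delta$ on which $\partial_e^2v_\theta\ge\lambda\gamma/2$ for some $e$. Lemma 8 applies there with $s\asymp\lambda\gamma r^2$ and $\omega\le C\lambda r$. When this happens in a constant fraction of the cubes, the distance from the constraint is at least $c\lambda\gamma^{d+4}\delta^3\gtrsim N^{-3/(d+4)}$.

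Let $K:=\lceil L\rceil$. Since $K^2\gamma$ is bounded, the extremal property of Chebyshev polynomials gives $|P(1+\gamma)|\le C\sup_{[0,1-\gamma]}|P|$ for all polynomials of degree at most $K$. By the Hahn--Banach theorem, evaluation of these polynomials at $1+\gamma$ is represented by a signed measure $\zeta$ on $[0,1-\gamma]$ of total variation at most $C$. Normalize $\zeta_+$ to a probability measure $\pi_0$. Normalize the sum of $\zeta_-$ and a unit mass at $1+\gamma$ to a probability measure $\pi_1$. Then $\pi_0$ and $\pi_1$ have the same first $K$ moments, and $\pi_1(\{1+\gamma\})\ge c$.

Draw the $\theta_i$ independently from $\pi_0$ or from $\pi_1$. The first prior is supported on the null. The second gives the separation above with probability tending to one. To compare the two mixtures, replace $\pi_0$ by $\pi_1$ in one cube at a time, and condition on the other coordinates. Take likelihood ratios with respect to the density that has $\theta_i=0$. The difference of the two mixture likelihood ratios has second moment
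\[
\sum_{k>K}\binom Nk\alpha^k\left(\int t^k\,d(\pi_1-\pi_0)\right)^2\le\sum_{k>K}\frac{(4N\alpha)^k}{k!},
\]
where $\alpha:=2^{-d}a^2\int b((x-x_i)/\delta)^2v_0(x)^{-1}dx$. Since $N\alpha=O(\lambda^2)$, this is negligible. There are $O(N)$ cubes, so the total variation distance between the two mixtures tends to zero. Hence $r_N\gtrsim N^{-3/(d+4)}$.
\end{pf}

\begin{rmk}{Remark}
Suppose the null consists of the uniform density $f$ alone. We may then put $\hat f=\bar f=f$, and Lemma 3 is not needed. The remaining arguments use the value of $\kappa$ only through \eqref{budget}, so they hold with $\kappa=\max(2,d/2)$. The first construction above gives the matching lower bound. Thus the composite null has a different exponent exactly when $3\le d\le7$.
\end{rmk}

\section{Heavy Tails and Unbounded Domains}

We now remove the bounds on the support and on the density. A single truncation is not enough, because a heavy-tailed sample spreads over a region of polynomial size. Instead, we use the fact that $\rho$-concavity is preserved by affine maps and by conditioning on convex sets. We remove a central box, split the remainder into convex cells, and repeat in each cell with new coordinates. The next lemma supplies these coordinates.

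\begin{result}{Lemma 10}
Let $-1/d<\rho<0$, and let $f$ be a $\rho$-concave probability density.

(1) If $f\ge a>0$ on a ball $B$, then $\sup f$ is bounded by a constant depending only on $a,|B|,\rho$ and $d$.

(2) For each $\lambda>0$ there is $c_\lambda\in(0,1)$, independent of $f$, such that the image of $f$ under some invertible affine map is at least $c_\lambda$ on $B_{c_\lambda}$ and has mass at most $\lambda$ outside $\Omega$.
\end{result}

\begin{pf}
Here $\beta=-1/\rho>d$. If $f(x)=at^{-\beta}$ with $t<1$, then $f\ge a(2t)^{-\beta}$ on $(1-t)x+tB$. Hence $a2^{-\beta}t^{d-\beta}|B|\le1$. This bounds $t$ from below and proves (1).

Some upper level set of $f$ contains a ball, so by (1) the convex function $\phi:=f^\rho$ has infimum $\phi_0>0$. Choose $x_0$ with $\phi(x_0)<2\phi_0$. Let $K:=\{\phi<3\phi_0\}$ and $K_t:=x_0+t(K-x_0)$. For $t\ge1$, convexity gives $\phi\ge t\phi_0$ outside $K_t$. Summing over dyadic dilations,
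\[
f(K_t^c)\le C\phi_0^{-\beta}|K|\,t^{d-\beta}.
\]
Since $(3\phi_0)^{-\beta}\le f\le\phi_0^{-\beta}$ on $K$ and $f$ has mass one, $\phi_0^{-\beta}|K|$ is bounded above and below by constants. By John's theorem, an affine map places $K$ between $B_1$ and $\overline{B_d}$. The image density is at least $c$ on $B_1$, and its mass outside $B_{4dt}$ is at most $Ct^{d-\beta}$. Choose $t$ large and rescale by $1/(4dt)$.
\end{pf}

\begin{result}{Theorem 11}
Let $\rho>-1/d$, $1\le p\le2$ and $p<q<\infty$. Let $\Pc$ be the set of all distributions on $\R^d$ with $\int\|x\|^qd\mu\le1$, let $\Sc$ be the set of $\rho$-concave densities in $\Pc$, and let
\[
\tau:=\min\left\{\frac12,\ \frac3{d+4},\ \frac2d,\ \frac1p-\frac1q\right\}.
\]
Then, for every $\eta>0$ and all large $N$,
\[
(\log N)^{-C}N^{-\tau}\le r_N(\Sc,\Pc)\le N^{-\tau+\eta}.
\]
If $1/p-1/q>1/\kappa$, the upper bound improves to $(\log N)^CN^{-\tau}$. The upper bounds also hold for every nonempty subset of $\Sc$, and they are attained with error probabilities that tend to zero.
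\end{result}

\begin{pf}
\textit{Lower bound.} Scaling the constructions in Theorem 9 by $1/\sqrt d$ places them in $\Pc$, so $r_N\gtrsim N^{-1/\kappa}$.

For the remaining term, let $f$ be uniform on $B_{1/2}$. Let $\mu$ be the mixture of $f$, with weight $1-a$, and a point mass at $x$, with weight $a:=1/(10N)$, where $\|x\|=R:=N^{1/q}$. Both belong to $\Pc$, and their samples differ by at most $1/10$ in total variation. Suppose a $\rho$-concave density $g$ had $W_p(\mu,g)^p\le(a/4)(R/20)^p$. Then at most $a/4$ of the mass would move farther than $R/20$, so
\[
g(B(0,R/10))\ge1/2,\qquad g(B(x,R/10))\ge3a/4,\qquad g(B(x/2,R/10))\le a/4.
\]
This contradicts the inequality $g((A+B)/2)\ge\min(g(A),g(B))$, which holds for convex sets $A,B$ when $\rho\ge-1/d$ (Borell, 1975). Hence $r_N\ge cN^{1/q-1/p}$.

\textit{The test.} Since we allow subsets of $\Sc$, we may assume $\rho<0$. Let $\Sc$ now denote the null hypothesis being tested, and fix a small constant $\lambda\le e^{-2}$. Choose $g\in\Sc$ that is compatible with a first sample, and reject if there is none.

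We use $g$ to build a tree of convex cells with root $\R^d$. A cell $Q$ with $g(Q)<L^5/N$ is a \textit{leaf}. Otherwise, let $T_Q$ be the map that Lemma 10(2) gives for $g^Q$, and call $S:=Q\cap T_Q^{-1}\Omega$ the \textit{box} of $Q$. The $2d$ children of $Q$ are its intersections with the preimages under $T_Q$ of the sets
\[
\{y:|y_1|\le1,\dots,|y_{i-1}|\le1,\ \pm y_i>1\},\qquad i=1,\dots,d.
\]
A cell of depth $k$ has $g(Q)\le\lambda^k$. So the depth is at most $1+L/\log(1/\lambda)\le L$, and all cells and boxes belong to $\mathcal V$. The boxes and leaves partition $\R^d$. For each of them, let $a_S:=\max(g(S),L^5/N)$. For a box, $g(Q)/2\le g(S)\le a_S\le g(Q)$. In particular, there are at most $N$ boxes.

For each box $S$, map the points of a second sample that fall in $S$ by $T_Q$, and form the set $\Cc_S$ of Corollary 7, with a constant $M$ chosen below. Accept if there is $g'\in\Sc$, compatible with the first sample, such that the image of $(g')^S$ under $T_Q$ lies in $\Cc_S$ for every box.

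For every $\mu$, the following hold together with probability $1-o(1)$. The distribution $\mu$ is compatible with the first sample. Each box contains at least $Na_S/4$ points of the second sample, by \eqref{compat} and a Chernoff bound. The conclusions of Corollary 7 hold in every box, as we see by conditioning on the counts. We work on this event.

\textit{Size.} Suppose $\mu=f\in\Sc$. We show that $g'=f$ passes. It is enough to check that the image of $f^S$ belongs to $\F$ for each box. If $E\subset B_{c_\lambda}$ is a ball of radius $c_\lambda/8$, then $T_Q^{-1}E\subset S$ and $g(T_Q^{-1}E)\ge c_\lambda|E|g(Q)$. By \eqref{compat}, the image of $f^S$ has average at least $c_\lambda/4$ on $E$. By Lemma 4, it is at least $c_\lambda/4$ on $B_{c_\lambda/2}$. By Lemma 10(1), it is bounded by a constant. So it belongs to $\F$ for some $M$ that depends only on $\lambda,\rho$ and $d$.

\textit{Power.} Suppose $\mu\in\Pc$ and the test accepts by means of $g'$. We show that
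\begin{equation}\label{Delta}
W_p(\mu,g')^p\lesssim\Delta:=\sum_Sa_S^{1-p/q}(Na_S)^{-p/\kappa},
\end{equation}
where the sum is over boxes and leaves. By \eqref{compat}, $\mu(S)$ and $g'(S)$ are at most $Ca_S$ for all $S$, and $|\mu(S)/g'(S)-1|\lesssim(Na_S)^{-1/2}$ for boxes. Let $U$ be the union of the boxes. The box of the root shows that $\mu(U)\ge1/2$. Since $Na_S=L^5$ for a leaf, $\mu(U^c)^{1-p/q}\lesssim\Delta$.

We move from $\mu$ to $g'$ in three stages. First, move the mass on $U^c$ to $\mu^U$. By the moment bound and H\"older's inequality,
\[
W_p(\mu,\mu^U)^p\le C\mu(U^c)^{1-p/q}\lesssim\Delta.
\]

Second, replace $\mu^S$ by $(g')^S$ in each box, and call the result $\mu'$. The image of $g^Q$ is bounded below on $B_{c_\lambda}$, and $g(Q)\int\|x\|^qg^Q\le1$. Hence the linear part of $T_Q^{-1}$ has norm at most $Ca_S^{-1/q}$. Corollary 7 gives $W_p(\mu^S,(g')^S)\lesssim a_S^{-1/q}(Na_S)^{-1/\kappa}$. Summing the costs over boxes, $W_p(\mu^U,\mu')^p\lesssim\Delta$.

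Third, we have $\mu'=(1+\xi)g'$, where $\xi=-1$ on the leaves and $|\xi|\lesssim(Na_S)^{-1/2}+\mu(U^c)$ on a box $S$. By H\"older's inequality, $\int_S(1+\|x\|^p)g'\le Ca_S^{1-p/q}$. Since $\kappa\ge2$, Lemma 2 gives
\[
W_p(\mu',g')^p\lesssim\mu(U^c)^p+\sum_Sa_S^{1-p/q}(Na_S)^{-p/2}\lesssim\Delta.
\]
This proves \eqref{Delta}.

It remains to bound $\Delta=N^{-p/\kappa}\sum_Sa_S^{\,s}$, where $s:=1-p/q-p/\kappa$. There are at most $(2d)^k$ terms of depth $k$. Each has $a_S\le\lambda^{k-1}$; for a leaf, this follows by comparison with its parent. If $s>0$, choose $\lambda$ with $2d\lambda^s<1$. Then $\Delta\le CN^{-p/\kappa}$. If $s\le0$, then $a_S\ge1/N$ gives
\[
\Delta\le C\,N^{\log(2d)/\log(1/\lambda)}\,N^{-(1-p/q)}.
\]
The first exponent can be made as small as desired by the choice of $\lambda$.
\end{pf}

\begin{rmk}{Remark}
The proof gives a quantitative meaning to a failure to reject. Uniformly over $\Pc$, the probability that the test accepts, while the density $g'$ that it exhibits is farther from the population than the stated upper bound, tends to zero. For example, take $p=1$, $q=2$ and the exponent $\rho=-1/(d+1)$ of Caplin and Nalebuff (1991). A bound on the second moment is then enough to test their condition at the radius $N^{-1/\kappa+o(1)}$.
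\end{rmk}

\section{Conclusion}

This paper determines the minimax exponent for testing $\rho$-concavity in $W_p$, for $1\le p\le2$ and every fixed dimension. It does so for $\rho>-1/d$ under a moment bound, and for every real $\rho$ when the null densities are bounded and the population lies in a cube.

Several questions remain. We have not identified the powers of $\log N$, and when the moment term attains the minimum in $\tau$ our bounds differ by a factor of $N^{o(1)}$. The results do not cover $p>2$, or $\rho\le-1/d$ without bounds on the density and its support. Finally, the tests search over large nets, and their size is controlled uniformly but asymptotically. It would be useful to know whether a tractable statistic, such as a version of the regularized transport cost of Cumings-Menon (2017) that uses several bandwidths, attains the same rates.

\section*{Appendix: Smoothed Log-Concave Functions}

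We use the entropy bound of Bronshtein (1976). For $0<\eta<1/2$, the nonempty compact convex subsets of a fixed ball can be divided into at most $\exp(C\eta^{-(d-1)/2}\log(1/\eta))$ classes of Hausdorff diameter at most $\eta$. The logarithm is only needed when $d=1$.

The idea of the next proof is that a smoothed function is analytic, so it is nearly determined by level surfaces about $\delta$ apart. Each of these surfaces is convex, and is therefore cheap to describe. We add a known convex function to the potential so that its level surfaces are evenly spaced.

\begin{result}{Lemma 12}
Let $\delta\in\D$. Consider all convolutions of the $\mathcal N(0,\delta^2I)$ density with a log-concave function that is bounded by $2M$ and vanishes outside $\Omega$. They can be divided into $J$ classes, with $\log J\lesssim Nh^2$, so that $H^2(v,v')\lesssim h^2$ for any $v,v'$ in the same class.
\end{result}

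\begin{pf}
We assign a code to each such function $v$, and call the logarithm of the number of possible values of a part of the code its \textit{cost}.

\textit{Step 1: Regularity.} The function $v$ is log-concave (Pr\'ekopa, 1973) and bounded by $2M$. Outside $B_R$, where $R:=\sqrt d+1$, its values and its mass are negligible. Let $K:=\{v\ge N^{-2}\}$. The functions with $K$ empty have mass $O(h^2)$ and form one class. Otherwise let $\phi:=-\log v$.

Splitting the convolution integral at distance $\delta L$ shows that $\|\nabla v\|\le(L/\delta)v$, up to a negligible term. Thus $\|\nabla\phi\|\le2L/\delta$ wherever $v\ge N^{-3}$, and consequently at all points within $\delta/2$ of $K$. In particular, $v\le1/N$ at distance less than $\delta/2$ from $K^c$.

The function $v$ extends to an entire function with $|v(x+iy)|\le2M\exp(\|y\|^2/(2\delta^2))$. Let $r:=\delta/(32L)$ and $m:=\lceil L\rceil$. By Cauchy's estimates, the Taylor coefficients of $z\mapsto v(x+\delta z)$ at zero are bounded by a constant, for every real $x$. Hence the Taylor polynomial of $v$ of degree $m$ at $x$ has negligible error on $\overline{B(x,r)}$.

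\textit{Step 2: Shells.} The first part of the code is a compact convex set $K'$ within Hausdorff distance $\delta/8$ of $K$. By \eqref{budget}, its cost is $\lesssim\delta^{-(d-1)/2}\le Nh^2$. Let
\[
b(x):=\max_{\|e\|=1}\Big(e\cdot x-\max_{y\in K'}e\cdot y\Big)
\]
be the signed distance to the boundary of $K'$, which is negative inside. It is convex and $1$-Lipschitz, and it differs from the signed distance for $K$ by at most $\delta/8$.

Let $t_0:=\max(\delta/4,h^2)$. A point with $-b<t_0$ is within $3t_0/2$ of $K^c$. If $t_0=\delta/4$, then $v\le1/N$ at such a point. Otherwise, the points of this kind in $K$ have volume $O(h^2)$. In both cases, $v$ has mass $O(h^2)$ on $\{-b<t_0\}$.

The rest of space consists of $O(L)$ shells $S_t:=\{t\le-b<2t\}$, where $t=t_0,2t_0,\dots$ and $t\le C$. The $t/8$-neighborhood of $S_t$ has volume $O(t)$. Points of the convex set $\{-b\ge3t/4\}$ are at distance at least $t/4$ from $K^c$, and $-L\le\phi\le2L$ on $K$. By convexity,
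\[
\|\nabla\phi\|\le\Lambda:=12L/t\qquad\text{on }\{-b\ge3t/4\}.
\]
We give two codes for a shell. Each ensures that two functions with the same $K'$ and the same code satisfy $\int_{S_t}(\sqrt v-\sqrt{v'})^2=O(h^2)$.

\textit{Step 3: Coding by Taylor coefficients.} Cover $S_t$ by $O(tr^{-d})$ balls of radius $r$. At each center, record the scaled Taylor coefficients of degree at most $m$, to precision $N^{-4}$. Equal codes give $|v-v'|\lesssim N^{-4}$ on $S_t$, which suffices. The cost is $\lesssim t\delta^{-d}$.

\textit{Step 4: Coding by level sets.} Let $\Phi:=\phi+2\Lambda b$, a convex function, and let $\eta:=h\sqrt t/(72L)$. Since $t\ge h^2$, we have $2\eta\le t/8$. For each multiple $\ell$ of $\Lambda r/(4m^2)$ in $[-49L,2L]$, record whether the convex set $\{\Phi\le\ell\}$ is empty and, if not, its class of Hausdorff diameter $\eta$. These sets lie in $\{b\le t/8\}$, and so in a fixed ball. There are $\lesssim t/\delta$ levels, so the cost is $\lesssim(t/\delta)(h\sqrt t)^{-(d-1)/2}$.

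Let $v$ and $v'$ have the same code, and fix $x\in S_t$. If $e$ attains the maximum defining $b(x)$, then $b(x+se)=b(x)+s$ for $s\ge0$. The segment $I:=\{x+se:0\le s\le r\}$ lies in $\{7t/8\le-b<2t\}$. Along it, $\Phi$ increases with slope at least $\Lambda$ and takes values in $[-49L,2L]$. So each subsegment of length $r/(4m^2)$ contains a \textit{node}, that is, a point $y$ at which $\Phi(y)$ equals a recorded level $\ell$.

Both $\Phi$ and $\Phi'$ are $3\Lambda$-Lipschitz within $2\eta$ of a node $y$. There is a point of $\{\Phi'\le\ell\}$ within $\eta$ of $y$, so $\Phi'(y)\le\ell+3\Lambda\eta$. Also, $y$ is on the boundary of $\{\Phi\le\ell\}$. Moving a distance $2\eta$ along an outer normal gives a point outside $\{\Phi'\le\ell\}$, so $\Phi'(y)\ge\ell-6\Lambda\eta$. Therefore
\[
|\phi(y)-\phi'(y)|\le6\Lambda\eta=h/\sqrt t\le1.
\]
By Step 1, $\phi$ varies by at most $1/16$ on $I$. Hence $|v-v'|\le Cht^{-1/2}v(x)$ at every node.

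Let $P$ be the Taylor polynomial of degree $m$ of $v-v'$ along $I$. Markov's polynomial inequality states that $\sup_I|P'|\le(2m^2/r)\sup_I|P|$. With the spacing of the nodes, this shows that $\sup_I|P|$ is at most twice the largest value of $|P|$ at a node. Thus $|v(x)-v'(x)|\le Cht^{-1/2}v(x)$, up to a negligible term. Since $N^{-2}\le v\le2M$ on $S_t$ and $|S_t|=O(t)$,
\[
\int_{S_t}\big(\sqrt v-\sqrt{v'}\big)^2\le\int_{S_t}\frac{(v-v')^2}{v}=O(h^2).
\]

\textit{Step 5: The total cost.} Use the cheaper code on each shell. Its cost is $\lesssim(t/\delta)z^{1-d}$, where $z:=\max\{\delta,(h\sqrt t)^{1/2}\}$. Note that $z\ge\delta$ and $z^3\ge\delta h\sqrt t=\eps\sqrt t$. For $d\ge2$,
\[
\frac{(t/\delta)z^{1-d}}{h^2}=\frac{t\delta z^{1-d}}{\eps^2}\le\frac{tz^{2-d}}{\eps^2}\le t^{(8-d)/6}\,\eps^{-(d+4)/3}.
\]
Since $\eps/4\le t\le C$, the right side is $O(\eps^{-(d+4)/3})$ when $d\le8$, and it is $O(\eps^{-d/2})$ when $d\ge8$. For $d=1$, the left side is $t\delta\eps^{-2}=O(\eps^{-2})$. By \eqref{kappa}, the ratio is $O(N)$ in every case. Summing the costs and the errors over the $O(L)$ shells completes the proof.
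\end{pf}

\section*{References}

\begingroup
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Acharya, J., Daskalakis, C., \& Kamath, G. (2015). Optimal testing for properties of distributions. \textit{Advances in Neural Information Processing Systems, 28}.

Ambrosio, L., Gigli, N., \& Savar\'e, G. (2008). \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures} (2nd ed.). Birkh\"auser.

Beylkin, G., \& Monz\'on, L. (2010). Approximation by exponential sums revisited. \textit{Applied and Computational Harmonic Analysis, 28}(2), 131--149.

Birg\'e, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. \textit{Annales de l'Institut Henri Poincar\'e (B), 42}(3), 273--325.

Blanchard, G., Carpentier, A., \& Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \textit{Electronic Journal of Statistics, 12}(2), 3713--3735.

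Bobkov, S. G., \& Ledoux, M. (2009). Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \textit{The Annals of Probability, 37}(2), 403--427.

Bogovskii, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \textit{Soviet Mathematics Doklady, 20}, 1094--1098.

Borell, C. (1975). Convex set functions in $d$-space. \textit{Periodica Mathematica Hungarica, 6}(2), 111--136.

Boucheron, S., Bousquet, O., \& Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \textit{ESAIM: Probability and Statistics, 9}, 323--375.

Bronshtein, E. M. (1976). $\eps$-entropy of convex sets and functions. \textit{Siberian Mathematical Journal, 17}(3), 393--398.

Caplin, A., \& Nalebuff, B. (1991). Aggregation and imperfect competition: On the existence of equilibrium. \textit{Econometrica, 59}(1), 25--59.

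Carroll, R. J., Delaigle, A., \& Hall, P. (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. \textit{Journal of the American Statistical Association, 106}(493), 191--202.

Chen, Y., \& Samworth, R. J. (2013). Smoothed log-concave maximum likelihood estimation with applications. \textit{Statistica Sinica, 23}, 1373--1398.

Cheng, Y., Kane, D. M., \& Zheng, Z. (2023). New lower bounds for testing monotonicity and log concavity of distributions. \textit{arXiv:2308.00089}.

Cule, M., Samworth, R., \& Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. \textit{Journal of the Royal Statistical Society: Series B, 72}(5), 545--607.

Cumings-Menon, R. (2017). Shape-constrained density estimation via optimal transport. \textit{arXiv:1710.09069}.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., \& Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. \textit{Theory of Computing Systems, 48}(2), 428--442.

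Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \textit{Journal of Approximation Theory, 10}(3), 227--236.

Dunn, R., Gangrade, A., Wasserman, L., \& Ramdas, A. (2021). Universal inference meets random projections: A scalable test for log-concavity. \textit{arXiv:2111.09254}.

Ewerhart, C. (2013). Regular type distributions in mechanism design and $\rho$-concavity. \textit{Economic Theory, 53}(3), 591--603.

Gangrade, A., Rinaldo, A., \& Ramdas, A. (2023). A sequential test for log-concavity. \textit{arXiv:2301.03542}.

Grenander, U. (1956). On the theory of mortality measurement. \textit{Scandinavian Actuarial Journal, 1956}(2), 125--153.

Ingster, Y. I., \& Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Juditsky, A., \& Nemirovski, A. (2002). On nonparametric tests of positivity/\allowbreak monotonicity/\allowbreak convexity. \textit{The Annals of Statistics, 30}(2), 498--527.

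Koenker, R., \& Mizera, I. (2010). Quasi-concave density estimation. \textit{The Annals of Statistics, 38}(5), 2998--3027.

Matsuda, T., \& Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. \textit{arXiv:2603.08939}.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \textit{Duke Mathematical Journal, 29}(3), 341--346.

Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research, 6}(1), 58--73.

Niles-Weed, J., \& Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \textit{The Annals of Statistics, 50}(3), 1519--1540.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \textit{ESAIM: Control, Optimisation and Calculus of Variations, 24}(4), 1489--1501.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum, 34}, 335--343.

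Seregin, A., \& Wellner, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. \textit{The Annals of Statistics, 38}(6), 3751--3781.

Villani, C. (2003). \textit{Topics in Optimal Transportation}. American Mathematical Society.

\endgroup
\end{document}
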